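# A Short Proof of the DSUM Theorem for Wireless Backhaul Networks with Service Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jones and Modiano formulate admission control on a wireless backhaul tree as an integer program over pinwheel schedules, for flows with a common rate, deadline and access capacity. Their main theorem says that a distributed algorithm, DSUM, solves this program over all admission decisions and all schedules produced by their Inductive Scheduling algorithm. With deadline $\tau$ and depth $D$, it uses at most $\tau(D-1)$ batches of local computations. We give a short proof of the full theorem. The numbers of flows that a subtree can support form an interval of integers starting at zero, and DSUM computes its endpoint. The proof applies to every correct pinwheel scheduler that accepts round-robin vectors.

## I. Introduction

Real-time control over a wireless network requires every packet to reach its server by a deadline. In a backhaul network, packets climb a tree in which sibling links compete for time slots. An operator who sells service level agreements (SLAs) must therefore decide both which customers to admit and how often to activate each link.

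Jones and Modiano [1] express these decisions as an integer program, $(P1)$, based on their earlier slicing model [2]. Each link is given a bound on the time between its activations, so each node faces an instance of pinwheel scheduling [3]. They extend the $S_{xy}$ scheduler of Chan and Chin [4] to an algorithm called Inductive Scheduling ($IS$). Their main result [1, Theorem 3] is that the Distributed SLA Utility Maximization algorithm ($DSUM$) solves $(P1)$ over $IS$ schedules. Their argument decouples the flow and deadline constraints, proves a lemma identifying a local program with the optimum of a subtree, and solves a further integer program at the access points. We know of no other proof.

Several ingredients have a longer history. Dividing a delay budget among the links of a tree is studied in [5], and upward and downward passes are used for maximum-weight backhaul scheduling in [6]. Propagating the set of all attainable totals is the classical dynamic programming approach to subset sum [7]. The case of the $IS$ reduction that removes a task of period two also appears in [8, Lemma 7].

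In this work we keep the algorithm and recursion of [1] and change the induction hypothesis. We follow the set of all flow counts that a subtree can support, rather than only the largest. The recursion for these sets simply restates the constraints, and it preserves intervals. One identity then shows that nothing beats the value of $DSUM$, that this value is attained, and that the returned schedules attain it. The identity also covers a step left implicit in [1], where a parent carries fewer flows than its child offers. The formula at the access points and the correctness of $IS$ each follow by counting the slots in one window. No lemma of [1] is assumed, and the only outside result needed for the theorem is the correctness of $S_{xy}$.

Section II states the model. Section III proves the two properties of $IS$ that we need. Section IV proves the theorem and records one consequence.

## II. System Model

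The network is a tree with root $r$ at level $0$, access points (APs) at level $D-1$, and customers at level $D$. Node $v$ has a set $\mathcal C_v$ of $N_v$ children. The link from $u$ to its parent has capacity $c_u\ge 0$, and every customer link has capacity $c_D$. Each customer requests one flow with rate $\lambda>0$ and integer deadline $\tau\ge1$.

The link out of $u$ is assigned a bound $k_u\in\{1,2,\dots\}\cup\{\infty\}$, where $\infty$ marks a pruned link. Write $\boldsymbol k_v=(k_u)_{u\in\mathcal C_v}$. A schedule at $v$ activates at most one child per slot. It *satisfies* $\boldsymbol k_v$ if each child $u$ with finite $k_u$ is active at least once in every $k_u$ consecutive slots. These vectors are the inputs to a scheduler, and $\mathcal K$ denotes the set of vectors it accepts. In [1] the scheduler is $IS$.

Each admitted flow reserves capacity $\lambda k_u$ on the link out of $u$ if it uses that link. The link therefore has room for

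$$b_u(k_u)=\lfloor c_u/(\lambda k_u)\rfloor$$

flows, with $b_u(\infty)=0$. Given a set $\mathcal F$ of admitted customers, let $\sigma_u$ count those whose route uses this link. Let $T_i$ be the set of non-root nodes on the route of customer $i$. The utility maximization problem is

$$
\begin{aligned}
(P1):\quad \max_{\mathcal F,\,\boldsymbol k}\ \ &|\mathcal F|\\
\text{s.t.}\ \ &\boldsymbol k_v\in\mathcal K &&\text{for each non-customer } v,\\
&\sigma_u\le b_u(k_u) &&\text{for each } u\ne r,\\
&\textstyle\sum_{u\in T_i}k_u\le\tau &&\text{for each } i\in\mathcal F.
\end{aligned}
$$

This is the program of [1]. Its flow conservation constraints and customer limits hold automatically here, because $\sigma_u$ counts members of $\mathcal F$. As in [1], optimality always refers to this program.

### A. Preliminary Results

The density of a vector is $\rho(\boldsymbol k)=\sum_i 1/k_i$. We use the scheduler $S_{xy}$ of [4] in the form described in [1]. It ignores infinite entries and seeks positive integers $x,y$ and a vector $\boldsymbol k'\le\boldsymbol k$. The vector $\boldsymbol k'$ must split into a part $\boldsymbol k'_x$ with entries in $\{x,2x,4x,\dots\}$ and a part $\boldsymbol k'_y$ with entries in $\{y,2y,4y,\dots\}$, either possibly empty, such that

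$$\frac{\lceil x\rho(\boldsymbol k'_x)\rceil}{x}+\frac{\lceil y\rho(\boldsymbol k'_y)\rceil}{y}\le1. \tag{1}$$

When these exist, $S_{xy}$ accepts and returns a cyclic schedule satisfying $\boldsymbol k$.

## III. Inductive Scheduling

The $IS$ algorithm of [1] discards infinite entries and tries $S_{xy}$. If that fails, it removes a smallest entry $p$ and replaces every other entry $a$ by $a-\lceil a/p\rceil$. It rejects if the new vector has a zero entry or density above one, and otherwise calls itself on that vector. If the call succeeds, the removed task receives every $p$-th slot, and the returned schedule runs in the remaining slots.

**Lemma 1.** *The $IS$ algorithm has the following properties.*

- **(A1)** *Whenever it accepts a vector, it returns a cyclic schedule satisfying that vector.*
- **(A2)** *For each $m\ge1$, it accepts every vector with at most $m$ finite entries, all equal to $m$. We call these round-robin vectors.*

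*Proof.* For (A1), use induction on the number of recursive calls, starting from the correctness of $S_{xy}$. The removed task is served every $p$ slots. A window of $a$ slots contains at most $\lceil a/p\rceil$ of these, and so contains at least $a-\lceil a/p\rceil$ consecutive slots of the inner schedule. A task with original bound $a$ is therefore served in that window. An inner schedule of period $L$ yields a schedule of period $pL$.

For (A2), condition (1) holds with $x=m$, $\boldsymbol k'=\boldsymbol k$ and $\boldsymbol k'_y$ empty. ∎

Although we do not need it below, the fact that $IS$ accepts strictly more vectors than $S_{xy}$, which underlies [1, Theorem 2], is also quick to check. Let $\boldsymbol k$ consist of $2$, $6$ and six copies of $18$. Two reductions turn it into six copies of $6$, so $IS$ accepts it. Its density is one, so (1) would force $\boldsymbol k'=\boldsymbol k$. But its entries have three different odd parts, $1$, $3$ and $9$, whereas those of $\boldsymbol k'$ have at most two.

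## IV. General Utility Maximization

### A. Distributed SLA Utility Maximization

$DSUM$ stores a number $\hat\sigma_v(t)$ and a vector $\boldsymbol k_v^*(t)$ at each non-customer node $v$. The *budget* $t$ is the time allowed for packets to reach $v$. For $t\le0$, including $t=-\infty$, the number is $0$ and the vector is $(\infty,\dots,\infty)$. Above the APs, the entries for positive budgets come from the local program

$$(P2):\quad \hat\sigma_v(t)=\max_{\boldsymbol k_v\in\mathcal K}\ \sum_{u\in\mathcal C_v}\min\{\hat\sigma_u(t-k_u),\ b_u(k_u)\}.$$

In [1], each summand is written as an integer variable bounded above by the two arguments of the minimum, which gives the same program.

**Algorithm 1: DSUM [1].**

1. For each AP $v$ and each $1\le t\le\tau-D+1$, put $m=\min\{t,\lfloor c_D/\lambda\rfloor\}$ and $\hat\sigma_v(t)=\min\{N_v,m\}$. Let $\boldsymbol k^*_v(t)$ give bound $m$ to $\hat\sigma_v(t)$ customers and prune the rest.
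2. For $d=D-2,\dots,0$ and each $1\le t\le\tau-d$, solve $(P2)$ in parallel at all level-$d$ nodes, storing the value and a maximizer. Each pair $(d,t)$ is one *batch*. At the root, only $t=\tau$ is needed.
3. Give the root budget $\tau$ and pass down the tree. A node $v$ with budget $t$ selects $\boldsymbol k_v=\boldsymbol k_v^*(t)$, runs the scheduler on it, and gives each child $u$ budget $t-k_u$. Return these schedules and $\hat\sigma_r(\tau)$.

To analyze the algorithm, pose $(P1)$ on the subtree rooted at $v$ with deadline $t$. Let $A_v(t)$ be the set of values of $|\mathcal F|$ over all its feasible points. Write $[n]=\{0,1,\dots,n\}$, and add sets by $X+Y=\{x+y:x\in X,\ y\in Y\}$. Then

$$[a]\cap[b]=[\min\{a,b\}],\qquad [a]+[b]=[a+b]. \tag{2}$$

**Lemma 2.** *Suppose the scheduler satisfies (A1) and (A2). For each node $v$ at level $d<D$ and each budget $t\le\tau-d$,*

$$A_v(t)=[\hat\sigma_v(t)].$$

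*Every count in this set is attained with the vectors selected by the downward pass started at $v$ with budget $t$.*

*Proof.* If $t\le0$, no flow can be admitted and pruning every link is feasible. Let $t\ge1$, and use induction from the APs upward.

At an AP, the capacity and deadline constraints say exactly that each admitted customer has $k_u\le m$. By (A1), each such customer needs one of the first $m$ slots, so at most $\min\{N_v,m\}$ are admitted. The stored vector is accepted by (A2) and supports every count up to this number.

Above the APs, fix $\boldsymbol k_v\in\mathcal K$. The remaining constraints concern the children separately: the subtree of $u$ must be feasible with deadline $t-k_u$ and admit at most $b_u(k_u)$ flows. By induction and (2), the attainable counts therefore form the set

$$\sum_{u\in\mathcal C_v}\Big(A_u(t-k_u)\cap[b_u(k_u)]\Big)=\Big[\sum_{u\in\mathcal C_v}\min\{\hat\sigma_u(t-k_u),\,b_u(k_u)\}\Big]. \tag{3}$$

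As $\boldsymbol k_v$ varies, these intervals are nested. The largest is $[\hat\sigma_v(t)]$, given by $\boldsymbol k^*_v(t)$. By induction, each child can supply its share of any count in this interval using the vectors selected for its subtree. ∎

At the root, the lemma gives the theorem of Jones and Modiano.

**Theorem 1** ([1, Theorem 3]). *In the model of Section II, $DSUM$ returns the optimal value of $(P1)$ over all admission decisions and $IS$ schedules, together with schedules attaining it. It sets*

$$\hat\sigma_v(t)=\min\{N_v,\ t,\ \lfloor c_D/\lambda\rfloor\}$$

*at each AP $v$, which is the optimum there for each budget $1\le t\le\tau-D+1$. It then solves at most $\tau(D-1)$ sequential batches of $(P2)$, each in parallel across one level. The same holds with $IS$ replaced by any scheduler satisfying (A1) and (A2).*

*Proof.* By Lemma 1, $IS$ satisfies (A1) and (A2). Lemma 2 gives the claims at the APs and at $(v,t)=(r,\tau)$, and the returned schedules are valid by (A1). Step 2 visits $D-1$ levels with at most $\tau$ budgets each. ∎

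The admitted customers can be read from (3). Give the root the quota $\hat\sigma_r(\tau)$. Each node above the APs divides its quota into integer shares, giving child $u$ at most $\min\{\hat\sigma_u(t-k_u),b_u(k_u)\}$. Each AP fills its quota from its unpruned customers.

### B. Solving the Local Program

Theorem 1 does not depend on how $(P2)$ is solved. In [1] this is done by a mixed-integer linear program. The Pareto surfaces of Gąsieniec, Smith and Wild [9] suggest an alternative for small degrees.

**Corollary 1.** *Fix a scheduler satisfying (A1) and (A2). For each $N$, there is a finite list of accepted vectors that contains a maximizer of $(P2)$ at every node above the APs with $N$ children. The list depends only on $N$ and the scheduler.*

*Proof.* By Lemma 2, $\hat\sigma_u(t)$ is nondecreasing in $t$. Lowering a finite entry of $\boldsymbol k_v$ therefore cannot lower the objective of $(P2)$. For each choice of the positions of the finite entries, keep the coordinatewise minimal accepted vectors. These are finite in number by Dickson's lemma [10], which states that every subset of $\mathbb N^n$ has finitely many minimal elements. ∎

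We give no general bound on the size of the list. For the exact scheduler, which accepts every schedulable vector, the minimal vectors with up to five finite entries are tabulated, up to order, in [9]. If every node above the APs has at most five children, scanning the assignments of those vectors to children therefore solves $(P1)$ over all pinwheel schedules without an integer programming solver.

## V. Conclusion

We proved the $DSUM$ theorem of [1] by showing that the feasible flow counts of every subtree form an interval whose endpoint the algorithm computes. The scheduler enters only through its correctness and its acceptance of round-robin vectors. Any improved scheduler with these two properties inherits the same guarantee over the vectors it accepts.
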